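# Optimal-Degree Polynomials for Decision Trees with a Margin, and Privacy-Preserving Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homomorphic encryption lets a server evaluate a decision tree on encrypted real-valued data, once the tree is replaced by a polynomial. Akavia et al. proved that such a polynomial predicts correctly on samples that keep a margin $\delta$ from all thresholds. For trees of depth $d$, their proof yields degree $O(d^2/\delta)$.

In this work we determine the optimal degree, as a polynomial in the differences between features and thresholds. Our formula is tight up to absolute constants for every tree with no redundant subtree, all per-node margins up to $1/2$, and every error up to $1/2$. For a common margin and fixed error, the worst case over trees of depth $d$ is $(1+o(1))\,d/\delta$. For error $1/2$ we give circuits that need a margin only along the sample's own path, and whose multiplicative depth is optimal for such trees up to an additive constant. On full trees with a common margin they use $O(\log(1/\delta))$ gates per node. Assuming exact homomorphic arithmetic, we obtain privacy-preserving protocols for prediction and training that reproduce the cleartext output on data with a margin.

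**Keywords:** fully homomorphic encryption · decision trees · polynomial approximation · multiplicative depth · lower bounds

## 1 Introduction

Services that apply machine learning to personal data are safer if they never see that data. Fully Homomorphic Encryption (FHE) makes this possible, since it lets a server add and multiply encrypted values. A main cost is the multiplicative depth of the computation, which is at least the logarithm of the degree of the evaluated polynomial.

Decision trees are built from comparisons, which are not polynomials. Akavia, Leibovich, Resheff, Ron, Shahar and Vald [2] replace each comparison by a polynomial *soft-step function*, and weight each leaf by the product of the soft steps on its path. Their correctness theorem [2, Theorem 1], which justifies their prediction protocol, states that a sufficiently accurate soft step gives the right label on all samples that are $\delta$-far from every threshold. The proof asks for accuracy $4^{-d}$ on a tree of depth $d$. This takes degree $\Theta(d/\delta)$ per node and gives total degree $O(d^2/\delta)$. It remains to ask what degree a given tree really needs, and whether a small circuit attains it.

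**Our Contribution.** We answer both questions. Let $1/c_v\le1/2$ be the margin at node $v$, where the differences between features and thresholds are scaled to $[-1,1]$. Put $\kappa(v)=0$ at the leaves, and at internal nodes put

$$\kappa(v)=\text{the larger eigenvalue of }\begin{pmatrix}\kappa(v.left)&c_v\\ c_v&\kappa(v.right)\end{pmatrix}.\tag{1}$$

Let $\kappa$ be the value at the root, $\sigma^2$ the largest sum of $c_v^2$ along a path from root to leaf, and $c=\max_v c_v$. With a common margin $\delta$, a full tree has $\kappa=d/\delta$ and a decision list has $\kappa=\Theta(\sqrt d/\delta)$. A tree is *reduced* if at least two labels occur below each internal node. Every tree can be pruned to this form.

1. *Degree:* for every reduced tree and $\epsilon\le 1/2$, the least degree of label scores with $\ell_1$-error $\epsilon$, on inputs obeying all margins, is
$$\Theta\big(\kappa+\sigma\sqrt{\ln(1/\epsilon)}+c\ln(1/\epsilon)\big)\qquad\text{(Theorem 1).}$$
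2. *Leading constant:* for a common margin and fixed error, the worst-case degree at depth $d$ is $(1+o(1))\,d/\delta$ (Theorem 2).
3. *Circuits:* polynomial size and multiplicative depth $\log_2\kappa+O(1)$ suffice for error $1/2$, even if the margins hold only on the sample's path. This depth is optimal for reduced trees. For full trees with a common margin the size is $O(\log(1/\delta))$ per node (Theorem 3).
4. *Protocols:* we obtain non-interactive prediction and $d$-round training, private against a semi-honest server, that return the cleartext result on data with a margin (Theorems 4 and 5).

The lower bounds treat the differences at distinct nodes as independent variables, as they are when thresholds are encrypted; see Section 2.2. As in [2], the analysis assumes exact real arithmetic.

**Our technique for comparison over encrypted data.** We give each node a power series in an auxiliary variable, which tends to the exact step function and whose $j$th coefficient has degree at most $j$. We multiply these series along paths and truncate once, for the whole tree. For the lower bounds we substitute a $2\times2$ trigonometric matrix for each variable and apply Bernstein's inequalities.

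**Prior work on polynomials for decision trees.** A single comparison is well understood, both in degree [9] and in homomorphic cost [7]. The best general bounds that we know for trees come from combining results in query complexity. With unit costs, $\kappa$ is the weighted decision tree measure of Cornelissen, Mande and Patro [8], which bounds quantum query complexity and hence approximate degree [3]. For two labels and a common margin at all nodes, Sherstov's robust polynomials [14] then give degree

$$O\big(\min\{\kappa\ln(1/\epsilon),\ (d+\ln(1/\epsilon))/\delta\}\big).$$

So the constant-error upper bound in that special case should be regarded as known. This combination does not give the right dependence on $\epsilon$, a lower bound for each tree, the leading constant, or the circuits of Theorem 3.

Several ideas below have earlier sources. Truncating a product of series appears in [14]. Composing exact objects and approximating only at the end is the approach of transducers [5]. In particular, the purifier of Belovs and Jeffery [4] is a quantum counterpart of our node series, and has optimal constant for a single subroutine. Lemma 3 uses a weighted version, for real inputs, of the spectral sensitivity bound of [1]. Lemma 4 is a real-input analogue of the small-error bound for AND in [6]. The lower bound in Theorem 2 is an instance of Lorentz's phenomenon for incomplete polynomials [11]. Pednekar and Podder [13] also reduce degree lower bounds to trigonometric polynomials. Their composition theorem concerns total Boolean functions and loses a constant factor per application.

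Other protocols work with discrete, specially encoded features. They achieve non-interactive evaluation [16], constant-depth inference [15], or $O(p2^{d/2})$ complexity for $p$-bit inputs [12]. These results are incomparable to ours, where each feature is one encrypted real number as in [2].

## 2 Preliminaries

In this section we fix notation and recall the facts that we use.

### 2.1 Terminology and notations

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_a$ for the 1-hot encoding of $a$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Implied constants are absolute unless stated otherwise.

Circuits are over $\mathbb R$, with binary additions and multiplications and arbitrary constants. The *size* counts all gates. The *multiplicative depth* counts only products of two non-constant values, so depth $t$ gives degree at most $2^t$.

We use Bernstein's inequalities [17]: if a complex trigonometric polynomial $f$ of degree at most $D$ satisfies $|f|\le A$ on $\mathbb R$, then $|f'|\le AD$ on $\mathbb R$, and $|f(t)|\le Ae^{D|\operatorname{Im}t|}$ on $\mathbb C$. We also use that a bounded analytic function in the unit disk is the Poisson integral of its boundary values [17].

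### 2.2 Decision Trees and Predictors

A tree $\mathsf T$ has $m$ nodes, depth $d\ge1$, internal nodes $V$, and leaf labels in $[L]$. It is *full* if all leaves have depth $d$. A sample $x\in[-1,1]^k$ and thresholds $v.\theta\in[-1,1]$ define

$$z_v=(x[v.feature]-v.\theta)/2\in[-1,1].$$

The standard algorithm moves right at $v$ if $z_v\ge0$, and left otherwise. We denote its path by $\mathsf T_z$, its leaf by $a^*$ and its label by $\mathsf T(z)$. For an edge $e$ leaving $v$, let $e'$ be the other such edge. Put $z_e=z_v$ if $e$ goes right, and $z_e=-z_v$ otherwise.

Fix margins $\delta_v\in(0,1/2]$ and put $c_v=1/\delta_v$. We call $z\in[-1,1]^V$ *separated* if $|z_v|\ge\delta_v$ for all $v$, and *path-separated* if this holds for all $v$ on $\mathsf T_z$. A margin $\delta$ in [2] corresponds to $\delta_v=\delta/2$ here.

**Definition 1 (Predictor).** *A* predictor *is a polynomial map $P:\mathbb R^V\to\mathbb R^L$. Its* error *at $z$ is $\|P(z)-\mathbf 1_{\mathsf T(z)}\|_1$. We write $\deg_\epsilon(\mathsf T)$ for the least total degree of a predictor with error at most $\epsilon$ at every separated $z$.*

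Error below $1$ implies that the correct label has the strictly highest score, which is the correctness notion of [2]. Our lower bounds need a quantitative notion: for one node, the scores $(-z,z)$ have degree one, but may differ by only $2\delta$.

*Scope of the lower bounds.* Up to constant factors, our lower bounds also apply in two further settings.

- *Arbitrary polynomials in the sample and the thresholds,* for any assignment of features, if all $\delta_v\le1/4$. Substituting $x=0$ and $v.\theta=-\zeta_v$ gives a predictor in $\zeta$ with margins $2\delta_v$.
- *Polynomials in the sample alone,* if the nodes test distinct features, the thresholds lie in $[-1/2,1/2]$, and all $\delta_v\le1/8$. Substituting $x[v.feature]=v.\theta+\zeta_v/2$ gives margins $4\delta_v$.

A fixed cleartext tree with repeated features may admit a lower degree.

*Properties of $\kappa$.* For an edge $e$ from $v$ to $u$ let $\beta_e=\kappa(v)-\kappa(u)>0$. By Equation 1,

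$$\beta_e\beta_{e'}=c_v^2,\qquad\sum_{e\in\mathsf P}\beta_e=\kappa\quad\text{for every path }\mathsf P\text{ from root to leaf}.\tag{2}$$

Since $\kappa(v)^2-\kappa(u)^2\ge\beta_e\kappa(v)\ge c_v^2$, we have $\kappa\ge\sigma\ge c$. Equation 1 makes sense for any positive costs $c_v$. By induction, $\kappa$ is monotone and homogeneous in the costs, and adding $1$ to every cost adds at most $d$.

### 2.3 Homomorphic Encryption and Privacy

We assume a CPA-secure public-key FHE scheme with security parameter $\lambda$. As in the analysis of [2], it is taken to evaluate arithmetic circuits exactly, except with negligible probability, at cost $poly(\lambda)$ per gate. A client-server protocol is *private* if the views of a semi-honest server on any two client inputs of equal size are computationally indistinguishable.

## 3 Decision Trees with a Power Series Step Function

In this section we present our prediction algorithm (Section 3.1), show that its degree is optimal (Sections 3.2 and 3.3), and evaluate it by shallow circuits (Section 3.4).

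### 3.1 A Power Series for the Step Function

For $z\in[-1,1]$ and complex $|w|<1$, define with the principal square root

$$\xi=\frac{2zw}{1-w^2},\qquad\rho(z,w)=\xi+\sqrt{1+\xi^2}.$$

If $\xi\neq0$ is purely imaginary then so is $1/w-w$. This forces $w=is$ with $s$ real, and then $|\xi|\le2|s|/(1+s^2)<1$. Hence $1+\xi^2\notin(-\infty,0]$, and $\rho$ is analytic in $w$. We have $\rho(-z,w)=1/\rho(z,w)$ and $\rho(z,0)=1$. Also $\operatorname{Re}\rho>0$, because $\rho+1/\rho=2\sqrt{1+\xi^2}$ has positive real part.

Choose numbers $\alpha_e>0$ with $\alpha_e\alpha_{e'}=1$, and positive integers $n_v$. For an edge $e$ leaving $v$ put

$$\rho_e=\rho(z_e,w^{n_v}),\qquad p_e=\frac{\rho_e}{\rho_e+\alpha_e}.$$

Near $w=0$ this is a real power series in $2z_ew^{n_v}/(1-w^{2n_v})$. So its coefficient of $w^j$ is a polynomial in $z_v$ of degree at most $j/n_v$. Moreover $p_{e'}=\alpha_e/(\rho_e+\alpha_e)$, and $\operatorname{Re}\rho_e>0$ gives $|p_e|^2+|p_{e'}|^2\le1$.

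Let $F(w)$ be the vector, indexed by the leaves, whose entry $F(w)[a]$ is the product of $p_e^2$ along the path to $a$. Induction on the tree gives

$$\|F(w)\|_1\le1\qquad\text{for all }|w|<1\text{ and }z\in[-1,1]^V.\tag{3}$$

Write $F(w)=\sum_jf_j(z)w^j$. The entries of $f_j$ are real polynomials of degree at most $j$.

> **Algorithm 1** Tree Prediction
>
> *Parameters:* the numbers $\alpha_e$ and $n_v$, and the distribution of a random variable $N\in\{0,\dots,D\}$.
>
> 1. Compute the leaf weights $W=\mathbb E[f_0+\dots+f_N]=\sum_{j\le D}\Pr[N\ge j]\,f_j(z)$.
> 2. Score each label by the total weight of its leaves.

The algorithm is deterministic. It is a predictor of degree at most $D$, with error at most $\|W-\mathbf 1_{a^*}\|_1$.

### 3.2 Prediction with Optimal Degree

**Theorem 1 (Correctness with optimal degree).** *Let $\mathsf T$ be a reduced tree with margins $\delta_v\in(0,1/2]$. Let $0<\epsilon\le1/2$ and $b=\ln(1/\epsilon)$. Then*

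$$\deg_\epsilon(\mathsf T)=\Theta(\kappa+\sigma\sqrt b+cb).$$

*Algorithm 1 attains the upper bound, also for trees that are not reduced.*

*Proof.* Put $B=\max\{c,\sigma/\sqrt b\}$. Replace each $\beta_e$ of Equation 2 by the nearest point of $[c_v^2/B,B]$. This preserves $\beta_e\beta_{e'}=c_v^2$ and increases $\beta_e$ by at most $c_v^2/B$. Every path now has sum at most $\tau=\kappa+\sigma^2/B\le\kappa+\sigma\sqrt b$. Lemma 1 gives degree $O(\tau+Bb)=O(\kappa+\sigma\sqrt b+cb)$.

Conversely, Lemma 3 gives $\deg_\epsilon(\mathsf T)\ge\kappa/12$. This suffices for $b<12$, since $\kappa\ge\sigma\ge c$. For $b\ge12$, Lemma 4 supplies the other two terms. □

**Lemma 1.** *Let numbers $0<\beta_e\le B$ satisfy $\beta_e\beta_{e'}=c_v^2$ and have sum at most $\tau$ on every path. Take $\alpha_e=\beta_e/c_v$ and $n_v=1$. For $\epsilon\le1/2$ there is a choice of $N\le\tau+O(\sqrt{\tau Bb}+Bb)$ such that $\|W-\mathbf 1_{a^*}\|_1\le\epsilon$ at every separated $z$.*

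*Proof.* The idea is to continue $F$ beyond $w=1$, where its value is the exact answer. Fix a separated $z$, and put $G(u)=F(e^{-u})$ for $\operatorname{Re}u>0$. Note that $2\le c_v\le B$.

*Continuation.* At a node $v$, let $e$ be the edge with $z_e>0$. For real $u>0$ we have $p_e=1/(1+y)$ and $p_{e'}=y/(1+y)$, where

$$y=\frac{\alpha_e}{\rho_e}=\frac{\alpha_es}{1+\sqrt{1+s^2}},\qquad s=\frac{\sinh u}{z_e}.$$

Here $1/z_e\le B$ and $\alpha_e/z_e\le\beta_e\le B$. So for a small absolute constant $\eta>0$, these formulas continue $G$ analytically to the disk $|u|\le\eta/B$, and there

$$y=\frac{\alpha_e}{2z_e}\,u\,\big(1+O(B^2|u|^2)\big).$$

In particular $G(0)=\mathbf 1_{a^*}$.

*Growth.* Let $u$ lie in this disk with $\nu=-\operatorname{Re}u\ge0$, and put $\omega=\beta_eB|u|^2\le\eta^2$. Since $\ln|p_e|^2=-2\operatorname{Re}y+O(|y|^2)$, there is an absolute constant $C$ such that

$$|p_e|^2\le e^{\beta_e\nu+C\omega},\qquad|p_{e'}|^2\le C\omega.$$

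Decrease $\eta$ so that $2C\eta^2\le1$, and let $\mu=\nu+3CB|u|^2$. Then at every node

$$|p_e|^2e^{-\mu\beta_e}+|p_{e'}|^2e^{-\mu\beta_{e'}}\le e^{-2C\omega}+C\omega\le1.$$

Multiplying along paths and summing over the leaves gives

$$\|G(u)\|_1\le e^{\mu\tau}=e^{\nu\tau+3C\tau B|u|^2}.\tag{4}$$

*Averaging.* The vector $f_0+\dots+f_j-G(0)$ is the coefficient of $w^j$ in $(F(w)-G(0))/(1-w)$. By Cauchy's formula, for every $\gamma>0$,

$$W-G(0)=\frac1{2\pi i}\int_{\gamma-i\pi}^{\gamma+i\pi}\frac{G(u)-G(0)}{1-e^{-u}}\;\mathbb E[e^{Nu}]\,du.$$

The integrand is analytic at $0$. Fix $r\le\eta/B$, replace the part of the segment inside $|u|\le r$ by the arc on its left, and let $\gamma\to0$ in the estimates. The limiting contour consists of the left half of the circle $|u|=r$ and two segments of the imaginary axis. On it, $|1-e^{\pm u}|\ge|u|/2$.

Take $N=\lceil\tau\rceil+U_1+\dots+U_q$, with the $U_i$ independent and uniform on $\{0,\dots,R-1\}$. On the contour,

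$$|\mathbb E[e^{Nu}]|\le e^{-\nu\tau}\left|\frac{1-e^{Ru}}{R(1-e^u)}\right|^q\le e^{-\nu\tau}\Big(\frac4{R|u|}\Big)^q.$$

Apply Equation 3 on the segments and Equation 4 on the arc. Since $\int(r/|u|)^q\,|du|/|u|\le\pi+2$, we get

$$\|W-G(0)\|_1=O\big(e^{3C\tau Br^2}\,(4/(Rr))^q\big).$$

Choose $r=\min\{\eta/B,\sqrt{b/(\tau B)}\}$ and $R=\lceil4e/r\rceil$. The bound becomes $O(e^{3Cb-q})$, which is at most $\epsilon$ for some $q=O(b)$. Then $N\le\tau+O(b/r)$, as claimed. □

We turn to the lower bounds. For complex $t$, let

$$Z_v(t)=\begin{pmatrix}\delta_v\cos t&i\sin t\\-i\sin t&-\delta_v\cos t\end{pmatrix}$$

act on the $v$th factor of $(\mathbb C^2)^{\otimes V}$. We index the basis by $s\in\{+1,-1\}^V$. These matrices commute, and $Z_v(t)$ has eigenvalues $\pm r_v(t)$, where $r_v(t)^2=\delta_v^2\cos^2t+\sin^2t$. For a polynomial $Q$ put $M_Q(t)=Q((Z_v(t))_v)$. If all $r_v(t)\ne0$, then

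$$M_Q(t)=\sum_{s}Q\big((s_vr_v(t))_v\big)\prod_v\frac{I+s_vZ_v(t)/r_v(t)}2.\tag{5}$$

**Lemma 2.** *Let the margins lie in $(0,1]$. If $\deg Q\le D$ and $|Q|\le A$ on separated inputs, then $\|M_Q'(0)\|\le AD$, and $\|M_Q(iy)\|\le Ae^{Dy}$ for all $y\ge0$.*

*Proof.* For real $t$ the matrices $Z_v(t)$ are Hermitian and $\delta_v\le|r_v(t)|\le1$. Hence $\|M_Q(t)\|\le A$. For unit vectors $\psi,\psi'$, the function $\langle\psi,M_Q(t)\psi'\rangle$ is a trigonometric polynomial of degree at most $D$, so Bernstein's inequalities apply. □

**Lemma 3.** *If $\mathsf T$ is reduced and $\epsilon<1$, then $\deg_\epsilon(\mathsf T)\ge\frac{1-\epsilon}{4(1+\epsilon)}\,\kappa$.*

*Proof.* For a node $v$, let $\Gamma_v$ be the matrix indexed by sign assignments to the internal nodes of its subtree. Its entry is $c_u$ if two assignments differ only at $u$ and give different labels, and is $0$ otherwise. Let $\mu_v$ be its largest eigenvalue and $\psi_v$ a corresponding nonnegative unit eigenvector.

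We first show by induction that $\mu_v\ge\kappa(v)/2$. At a leaf both sides vanish. At an internal node $\mu_v>0$, since the tree is reduced. Split $\psi_v=\psi'+\psi''$ into its part on the assignments with one given label and the rest. As $\psi'^\top\Gamma_v\psi'=0$,

$$\mu_v\|\psi'\|^2=\psi'^\top\Gamma_v\psi''\le\psi_v^\top\Gamma_v\psi''=\mu_v\|\psi''\|^2.$$

So at an internal node, every label has probability at most $1/2$ under the distribution $\psi_v^2$.

Now let $v$ have children $v_0,v_1$. Independent draws from $\psi_{v_0}^2$ and $\psi_{v_1}^2$ give different labels with probability at least $1/2$. This follows from the above if some child is internal, and from reducedness if both are leaves. For a nonnegative unit vector $(y_0,y_1)$, testing $\Gamma_v$ on $(y_0,y_1)\otimes\psi_{v_0}\otimes\psi_{v_1}$ gives

$$\mu_v\ge y_0^2\mu_{v_0}+y_1^2\mu_{v_1}+y_0y_1c_v\ge\tfrac12\big(y_0^2\kappa(v_0)+y_1^2\kappa(v_1)+2y_0y_1c_v\big).$$

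The maximum of the right side is $\kappa(v)/2$, which completes the induction.

Write $\Gamma,\mu,\psi$ for these objects at the root. A map $\chi:[L]\to\{\pm1\}$ splits $\psi=\psi_++\psi_-$ according to the value of $\chi(\mathsf T(s))$. For a uniformly random $\chi$, the expectation of $\psi_+^\top\Gamma\psi_-$ is $\mu/4$. Fix $\chi$ attaining at least this value.

Let $P$ be a predictor of degree $D$ and error $\epsilon$, and put $Q=\sum_\ell\chi(\ell)P_\ell$. Then $Q$ is within $\epsilon$ of $\chi(\mathsf T(z))$ on separated inputs. Differentiating monomials shows that if $s,s'$ differ only at $v$, then

$$M_Q'(0)[s,s']=\frac{ic_v}2\Big(Q\big((s_u\delta_u)_u\big)-Q\big((s'_u\delta_u)_u\big)\Big),$$

and that all other entries vanish. So on rows with $\chi=1$ and columns with $\chi=-1$, the entries of $-iM_Q'(0)$ are at least those of $(1-\epsilon)\Gamma$. By Lemma 2,

$$(1-\epsilon)\mu/4\le(1+\epsilon)D\,\|\psi_+\|\,\|\psi_-\|\le(1+\epsilon)D/2.$$

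Together with $\mu\ge\kappa/2$ this proves the lemma. □

**Lemma 4.** *If $\mathsf T$ is reduced and $b=\ln(1/\epsilon)\ge12$, then $\deg_\epsilon(\mathsf T)=\Omega(\sigma\sqrt b+cb)$.*

*Proof.* Let $U\subseteq V$ be nonempty. Suppose that a polynomial $Q$ in $(z_v)_{v\in U}$, of degree at most $D$, is within $\epsilon$ of the indicator of "all $z_v>0$" on separated inputs. We first prove that

$$16D\ge\max\Big\{b\max_{v\in U}c_v,\ \Big(b\sum_{v\in U}c_v^2\Big)^{1/2}\Big\}.\tag{6}$$

For $y\ge0$ with $\tanh y<\min_U\delta_v$, take $r_v(iy)>0$ and put

$$\gamma_v=\frac{\delta_v\cosh y}{r_v(iy)}=(1-c_v^2\tanh^2y)^{-1/2},\qquad\Lambda=\prod_{v\in U}\sqrt{\gamma_v}.$$

On this range $\Lambda$ increases continuously from $1$ to $\infty$. Choose $y$ with $\Lambda=\epsilon^{-1/4}$. We claim that $e^{Dy}\ge\Lambda/4$.

Suppose not. We have $|Q^2-Q|\le2\epsilon$ on separated inputs. Eigenvalues are bounded by the norm, so Lemma 2 gives, for all $s$ and all $0\le y'\le y$,

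$$\big|(Q^2-Q)\big((s_vr_v(iy'))_v\big)\big|\le2\epsilon e^{2Dy}\le\epsilon\Lambda^2/8<1/4.$$

Hence the real number $Q((s_vr_v(iy'))_v)$ never equals $1/2$. By continuity in $y'$, it stays within $\epsilon\Lambda^2/4$ of the indicator of $s=(1,\dots,1)$.

By Equation 5, the top left entry of $M_Q(iy)$ combines these values at $y'=y$ with coefficients $\prod_v(1+s_v\gamma_v)/2$. The absolute values of the coefficients sum to $\Lambda^2$, and the coefficient of $(1,\dots,1)$ is at least $\Lambda$. So the entry is at least $\Lambda-\epsilon\Lambda^4/4\ge3\Lambda/4$. But Lemma 2 bounds it by $2e^{Dy}<\Lambda/2$. This contradiction proves the claim.

Thus $Dy\ge b/4-\ln4\ge b/8$. Since $\tanh y<\min_U\delta_v\le1/2$, we have $y\le2\tanh y$. Also $b=4\ln\Lambda\ge\tanh^2y\sum_Uc_v^2$. These inequalities give Equation 6.

It remains to obtain such polynomials $Q$ from a predictor $P$. First take $U=\{v\}$ with $c_v=c$. Fix the other variables to $\pm1$ so that $v$ is reached and its two subtrees give different labels. Let $Q$ be the score of the label given by the right subtree. Then $D\ge cb/16$.

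Next take a path attaining $\sigma$. By maximality, both children of its last internal node are leaves, and their labels differ. Every side subtree of the path has a leaf whose label differs from at least one of these two. So we can end the path at one of the two leaves, with label $\ell$, such that the following holds: the set $U$ of path nodes whose side subtree contains a label other than $\ell$ satisfies $\sum_Uc_v^2\ge\sigma^2/2$.

Fix the variables outside $U$ to $\pm1$, so that the other path nodes follow the path and the side subtrees at $U$ give labels other than $\ell$. After changing signs of variables, $P_\ell$ is a polynomial $Q$ as above. Hence $D\ge\sigma\sqrt{b/2}/16$. □

### 3.3 The Leading Constant

**Theorem 2 (Worst-case degree).** *Fix $\epsilon\in(0,1)$ and let all margins equal $\delta\le1/2$. Every tree of depth $d$ satisfies*

$$\deg_\epsilon(\mathsf T)\le\big(d+O(\sqrt d)\big)/\delta.$$

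*The full tree of depth $d$, labeled by the parity of the number of left turns, satisfies*

$$\deg_\epsilon(\mathsf T)\ge\big(d-O(d^{1/3})\big)/\delta.$$

*The implied constants depend only on $\epsilon$.*

*Proof.* For the upper bound apply Lemma 1 with $\beta_e=B=1/\delta$, $\tau=d/\delta$ and error $\min\{\epsilon,1/2\}$.

For the lower bound, take a predictor of degree $D$ and give all nodes of the $j$th level the same variable $\zeta_j$, for $j\in[d]$. The difference $Q$ of the two scores is within $\epsilon$ of $\prod_j\operatorname{sign}\zeta_j$ on separated inputs. Put

$$R(r)=2^{-d}\sum_{s\in\{\pm1\}^d}Q(rs)\prod_js_j,\qquad\text{so that}\quad R(\delta)\ge1-\epsilon.$$

Let $0<\eta\le1/3$ and $\delta'=\delta/(1-\eta)\le3/4$, and suppose that $D\le d/\delta'$. Form $M_Q$ with the larger margin $\delta'$. Choose $y>0$ with $r(iy)^2=\delta'^2-(1-\delta'^2)\sinh^2y=\delta^2$, and put $\nu=(\tanh y)/\delta'$. Then $\delta^2=\delta'^2(1-\nu^2)\cosh^2y$, so $\eta\le\nu^2<1$.

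The unit vectors $e_\pm=(1,\pm1)/\sqrt2$ are orthogonal, and

$$\frac{e_+^\top Z(iy)e_-}{\delta}=\frac{\delta'\cosh y+\sinh y}{\delta}=e^{\operatorname{artanh}\nu}.$$

By Equation 5, $(e_+^{\otimes d})^\top M_Q(iy)\,e_-^{\otimes d}=e^{d\operatorname{artanh}\nu}R(\delta)$. Lemma 2 and the power series of $\operatorname{artanh}$ now give

$$1-\epsilon\le2\exp\Big(-d\Big(\operatorname{artanh}\nu-\frac{\operatorname{artanh}(\delta'\nu)}{\delta'}\Big)\Big)\le2e^{-d(1-\delta'^2)\nu^3/3}\le2e^{-d\eta^{3/2}/7}.$$

This fails for $\eta=\big(\frac8d\ln\frac2{1-\epsilon}\big)^{2/3}$. Hence $D>(1-\eta)d/\delta$ whenever this $\eta$ is at most $1/3$. The remaining values of $d$ are bounded in terms of $\epsilon$ and are absorbed in the constant. □

### 3.4 Prediction with Optimal Multiplicative Depth

A polynomial of low degree need not have a small circuit. We now construct one, using a soft step whose accuracy does not depend on the tree.

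**Theorem 3 (Correctness with optimal depth).** *For every tree and margins $\delta_v\in(0,1/2]$ there is a circuit of multiplicative depth $\log_2\kappa+O(1)$ and size $O(m(d^3+\log c))$ that has error at most $1/2$ at every path-separated $z$. For a full tree with a common margin $\delta$, size $O(m\log(1/\delta))$ suffices.*

*For a reduced tree, every circuit with error at most $1/2$ on separated inputs has multiplicative depth at least $\log_2\kappa-4$.*

*Proof.* The last statement follows from Lemma 3. For the constructions, note that $\|W\|_1\le1$ and $W[a^*]\ge3/4$ imply error at most $1/2$.

*General trees.* Put $h=\max\{1,\kappa/d\}$ and $n_v=\lceil c_v/h\rceil$. Let $\kappa'$ and $\beta'_e$ be given by Equations 1 and 2 for the costs $n_v$. If $h=1$ then $n_v\le2c_v$, and otherwise $\kappa'\le\kappa/h+d$. In both cases $\kappa'\le2\kappa/h$.

Compute $y_v=\phi_{\delta_v}(z_v)$ by Lemma 5. Run Algorithm 1 on $y$, with $\alpha_e=\beta'_e/n_v$ and $N$ uniform on $\{0,\dots,D\}$, where $D=\lceil416\kappa/h\rceil=O(d)$. If $z$ is path-separated, then $y$ follows the same path and $|y_v|\ge1/13$ on it. Lemma 6 applies with $\tau\le13\kappa'$ and gives

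$$\|W\|_1\le1,\qquad W[a^*]\ge7/8.\tag{7}$$

By Lemmas 5 and 7, the depth is $\log_2(hD)+O(1)=\log_2\kappa+O(1)$ and the size is as stated.

*Full trees.* We may assume that $d$ is large, since otherwise the circuit above already has the stated size. Let $H<d$ be the least power of two with $H\ge3\log_2d$. Use the circuit above for the top $d-H$ levels. It has size $O(2^{d-H}(d^3+\log(1/\delta)))=O(m\log(1/\delta))$.

For the bottom levels we iterate $g(y)=(3y-y^3)/2$, as in [7]. This odd increasing map preserves $[-1,1]$, and on $(0,1)$ it satisfies $g(y)>y$ and $1-g(y)\le\frac32(1-y)^2$. At a node of height $j\le H$, apply it $\lceil\log_2j\rceil+O(1)$ times to $y_v$. If $|y_v|\ge1/13$, the result $\tilde y_v$ is within $16^{-j}$ of $\operatorname{sign}y_v$.

Give the right and left edges the weights $(1\pm\tilde y_v)/2$. In each bottom subtree the path products form a probability distribution. In the subtree containing $a^*$, that leaf has probability at least $1-\sum_j16^{-j}\ge7/8$.

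To compute the products, cut the tree at heights $H,H/2,\dots,2,1,0$. Nodes at height $H$ get the value $1$. For a node at a lower cut, multiply the edge weights up to the next cut in a balanced way, and multiply the result by the value of its ancestor there.

Beyond $y_v$, a node of height $j$ costs $O(j+1)$ gates, for a total of $O(\sum_j2^{d-j}(j+1))=O(m)$. The depth is $\log_2(1/\delta)+O(\log H)\le\log_2(d/\delta)+O(1)$. Finally, multiply the value of each leaf by the top weight of its subtree. By Equation 7, the resulting weights have $\ell_1$-norm at most $1$, and the weight of $a^*$ is at least $3/4$. □

**Lemma 5.** *For $0<\delta\le1/2$ there is an odd polynomial $\phi_\delta$ with $|\phi_\delta|\le1$ on $[-1,1]$ and $\phi_\delta\ge1/13$ on $[\delta,1]$. It has a circuit of size $O(\log(1/\delta))$ and multiplicative depth at most $\log_2(1/\delta)+2$.*

*Proof.* Let $J=\lceil\log_2(1/\delta)\rceil$ and

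$$C_1=1-2z^2,\quad C_{j+1}=2C_j^2-1,\quad U_0=z,\quad U_j=U_{j-1}(1+C_j),\quad\phi_\delta=\tfrac14\sum_{j=0}^JU_j.$$

Each $U_j$ is odd and has depth at most $j+1$. For $z=\sin t$ with $0<t\le\pi/2$ we have $C_j=\cos(2^jt)$ and $U_j=\sin^2(2^jt)/(2^j\sin t)$. Thus $0\le U_j\le\min\{2^jz,1/(2^jz)\}$, and $\sum_jU_j\le4$. If $z\ge\delta$, some $j\le J$ has $2^jt\in[\pi/4,\pi/2]$, and then $U_j\ge1/\pi>4/13$. □

**Lemma 6.** *Let $N$ be uniform on $\{0,\dots,D\}$. For every $z\in[-1,1]^V$, Algorithm 1 satisfies $\|W\|_1\le1$. If $z_v\neq0$ on $\mathsf T_z$, it also satisfies*

$$W[a^*]\ge1-\frac{2\tau}{D+1},\qquad\text{where }\ \tau=\sum_{e=(v,u)\in\mathsf T_z}\frac{n_v\alpha_e}{|z_v|}.$$

*Proof.* All integrals are averages over $t\in[-\pi,\pi]$. We have $W=\int K(t)F(e^{it})$, where

$$K(t)=\frac{|1-e^{i(D+1)t}|^2}{(D+1)\,|1-e^{it}|^2}$$

is the Fejér kernel. It is nonnegative with average $1$, so Equation 3 gives $\|W\|_1\le1$.

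For real $w\in(0,1)$ and $e\in\mathsf T_z$ we have $0<p_e<1$ and $\rho_e\ge4z_ew^{n_v}/(1-w^{2n_v})$. Summing $1-p_e^2\le2\alpha_e/\rho_e$ over the path gives

$$\limsup_{w\to1^-}\frac{1-F(w)[a^*]}{1-w}\le\tau.$$

Put $\Delta(t)=1-\operatorname{Re}F(e^{it})[a^*]\ge0$. By Poisson's formula, the quotient above equals $\int(1+w)\Delta(t)/|1-we^{it}|^2$. Fatou's lemma gives $\int\Delta(t)/|1-e^{it}|^2\le\tau/2$. Therefore $1-W[a^*]=\int K\Delta\le2\tau/(D+1)$. □

**Lemma 7.** *Let $h\ge1$ and $D\ge1$. Suppose that each input $y_v$ is available at multiplicative depth at most $\log_2(hn_v)+2$. Then $f_0(y),\dots,f_D(y)$ can be computed at depth $\log_2(hD)+O(1)$ with $O(mD^3)$ further gates.*

*Proof.* We may assume that $D$ is a power of two. Consider the series $\ln(p_e^2/p_e(0)^2)$, where $p_e(0)=1/(1+\alpha_e)$ is the value at $w=0$. Its coefficient of $w^j$ is a polynomial in $y_v$ of degree at most $j/n_v$. So it is available at depth at most $\log_2(hj)+3$, at a cost of $O(D^2)$ gates per edge for all $j\le D$.

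Adding these series down the tree gives, for each leaf $a$, values $g_j$ of the same depth with

$$F(w)[a]=F(0)[a]\cdot\exp\Big(\sum_{j\ge1}g_jw^j\Big).$$

The coefficients $E_j$ of the exponential satisfy $E_0=1$ and $jE_j=\sum_{i<j}(j-i)g_{j-i}E_i$. Give a *step* from $i$ to $j$, for $0\le i<j\le D$, the weight $(j-i)g_{j-i}/j$. Then $E_j$ is the sum, over all increasing walks from $0$ to $j$, of the product of the step weights.

We group steps by their midpoints, as in Gilbert–Moore coding [10]. For a half-open dyadic interval $I\subseteq[0,D)$ of length $|I|\ge1$, let $X_I[i,j]$ be the total weight of the walks from $i$ to $j$ whose steps all have midpoint in $I$ and length below $2|I|$. Empty walks are included. For $|I|=1$ there is just one such step. If $I$ has halves $I_0,I_1$, then

$$X_I=(X_{I_0}+Y_0)(X_{I_1}+Y_1),$$

where $Y_r$ holds the single steps with midpoint in $I_r$ and length in $[|I|,2|I|)$. Indeed, midpoints increase along a walk, so the walk splits uniquely between the halves. Two consecutive steps with midpoints in the same half have total length below $|I|$, so a step of length at least $|I|$ is alone in its half.

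The entries of $Y_r$ have depth at most $\log_2(h|I|)+4$. By induction, those of $X_I$ have depth at most $\log_2(h|I|)+5$. The factors differ from the identity only in a block of side $O(|I|)$, so all products together take $O(D^3)$ gates per leaf. Finally, $E_j=X_{[0,D)}[0,j]$. □

## 4 Protocols for Prediction and Training on Encrypted Data

In this section we place our circuits in the two protocols of [2], keeping their pattern of messages.

### 4.1 Prediction on an Encrypted Sample

The client generates keys, and sends the public key and the $k$ encrypted features. The server evaluates the circuit of Theorem 3 and returns $L$ encrypted scores. The client outputs the label with the highest score.

**Theorem 4 (Privacy-preserving prediction).** *Under the assumptions of Section 2.3, this non-interactive protocol is private. On every path-separated sample it outputs the standard label, except with negligible probability. The server's circuit has the size and depth stated in Theorem 3. If the features, thresholds and labels of the tree are also encrypted, with its shape and margins public, the size grows by $O(m(k+L))$ and the depth by $2$.*

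*Proof.* Correctness and complexity follow from Theorem 3. The constants used for the leaf weights depend only on the shape and the margins. For an encrypted tree we follow [2]: each feature is selected by an inner product with an encrypted 1-hot vector, and each leaf weight multiplies an encrypted 1-hot label. Each of these adds one level. The server receives only the public key and a fixed number of fresh ciphertexts, so privacy follows from CPA-security by the standard hybrid argument. □

### 4.2 Training on an Encrypted Dataset

The training protocol of [2] optimizes a softened Gini score. With small error we recover the exact one. The *standard tree* is the full tree of depth $d$ built greedily by the Gini rule from exact counts, with candidate thresholds $S\subset[-1,1]$, majority labels at the leaves, and fixed conventions for ties and empty nodes.

**Theorem 5 (Privacy-preserving training).** *Let $0<\delta\le1/2$. Consider datasets of $n$ examples with $|x[i]-\theta|\ge2\delta$ for every example $x$, feature $i$ and $\theta\in S$. Under the assumptions of Section 2.3, there is a private protocol for such datasets that outputs the standard tree, except with negligible probability.*

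*Its computation phase has $d$ rounds, with client and communication complexity $O(mk|S|L)\cdot poly(\lambda)$. The server uses multiplicative depth $\log_2((d+\log n)/\delta)+O(1)$, and its number of gates is*

$$O\Big(nmk|S|L+n(m+k|S|)\big((d+\log n)^3+\log(1/\delta)\big)\Big).$$

*Proof.* Let $\epsilon=1/(8n)$. For a full tree of depth $j\le d$ with encrypted splits, applying $\phi_\delta$ to all differences gives an input that is separated with margin $1/13$. Apply Lemma 1 with $\beta_e=B=13$, which gives $D=O(d+\log n)$. Then apply Lemma 7 with $h=1/\delta$ and $n_v=1$. This computes leaf weights with error $\epsilon$ at the stated depth, using $O(2^j(k+D^3+\log(1/\delta)))$ gates per example.

The client first uploads the encrypted examples $x$ and their 1-hot labels $y_x$. The server computes once the two leaf weights $W^{side}_{i,\theta}(x)$ of each depth-one tree $(i,\theta)$. In round $j=0,\dots,d-1$ it computes the weights $W_v(x)$ of the nodes at depth $j$ of the current tree, with weight $1$ at the root. It then sends encryptions of all vectors

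$$\sum_xW_v(x)\,W^{side}_{i,\theta}(x)\,y_x.$$

Each entry is within $n(2\epsilon+\epsilon^2)<1/2$ of the corresponding integer count. The client rounds, selects the splits and returns them freshly encrypted. In the output phase it receives $\sum_xW_a(x)y_x$ for each leaf $a$, and rounds these to find the labels.

By induction on $j$, the output is the standard tree. Every round is computed from client-generated ciphertexts, so depth does not accumulate across rounds. Summing over the rounds gives the complexity bounds.

Except with negligible probability, the server receives the public key and fresh encryptions of the dataset and of the splits of its standard tree. These plaintexts are efficiently computable from the dataset, and their number is fixed by the public parameters. Privacy again follows from CPA-security. □

The second term of the gate count is an additional cost relative to [2, Theorem 3].

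## 5 Conclusions

We determined the degree needed to approximate a reduced decision tree on inputs with a margin, as a function of its shape, its margins and the error. We also found the leading constant in the worst case, and attained the optimal multiplicative depth for error $1/2$ up to an additive constant.

The results are asymptotic. We have not implemented the circuits or analyzed them under the noise of approximate encryption schemes. Two questions remain: whether the overhead $d^3$ in Theorem 3 can be removed for all shapes, and whether Theorem 1 holds for small errors when the margins are promised only on the sample's path.

## References

1. S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021.
2. A. Akavia, M. Leibovich, Y. S. Resheff, R. Ron, M. Shahar, and M. Vald. Privacy-preserving decision trees training and prediction. Full version; extended abstract in *ECML-PKDD*, 2020.
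3. R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *Journal of the ACM*, 48(4), 2001.
4. A. Belovs and S. Jeffery. Space-efficient quantum error reduction without log factors. arXiv:2502.09249, 2025.
5. A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 8, 2024.
6. H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.
7. J. H. Cheon, D. Kim, and D. Kim. Efficient homomorphic comparison methods with optimal complexity. In *ASIACRYPT*, 2020.
8. A. Cornelissen, N. S. Mande, and S. Patro. Improved quantum query upper bounds based on classical decision trees. arXiv:2203.02968, 2022.
9. A. Eremenko and P. Yuditskii. Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique*, 101, 2007.
10. E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38(4), 1959.
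11. G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press, 1977.
12. D. Park, G. Cha, and J.-W. Lee. LCPDTE: Low-complexity private decision tree evaluation over homomorphic encryption. Cryptology ePrint Archive, Report 2026/1263, 2026.
13. S. Pednekar and S. Podder. A general composition theorem for approximate degree. arXiv:2609.30139, 2026.
14. A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9, 2013.
15. H. Shin, J. Choi, D. Lee, K. Kim, and Y. Lee. Fully homomorphic training and inference on binary decision tree and random forest. Cryptology ePrint Archive, Report 2024/529, 2024.
16. A. Tueno, Y. Boev, and F. Kerschbaum. Non-interactive private decision tree evaluation. In *DBSec*, 2020.
17. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 2nd edition, 1959.
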